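# The cost of exact simulation over long horizons for multidimensional diffusions in a bounded Hölder potential

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the diffusion $\mathrm dX_t=\nabla A(X_t)\,\mathrm dt+\mathrm dB_t$ in a fixed dimension $d$, where $A$ is bounded and uniformly Hölder continuous but otherwise arbitrary. We construct an algorithm that samples $X_T$ exactly using, on average, $(\log T)^{O(\log\log\log T)}$ evaluations of $A$ and real arithmetic operations. For $d\ge2$ we show that this is optimal up to the constant in the exponent. In the worst case every exact algorithm needs $(\log T)^{\Omega(\log\log\log T)}$ evaluations on average, even if $A$ is smooth and small and its derivatives are supplied. The lower bound rests on a hierarchy of myopic couplings.

**Keywords** Exact simulation · Myopic coupling · Bernoulli factory · Homogenisation · Query complexity

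**Mathematics Subject Classification** 65C05 · 65C30 · 60J60 · 68Q17

## 1 Introduction

This paper proves two results about the cost of simulating a diffusion exactly at a distant time. The first is an algorithm and the second is a lower bound of the same form. We consider

$$\mathrm dX_t=\nabla A(X_t)\,\mathrm dt+\mathrm dB_t,\qquad X_0=x\in\mathbb R^d. \tag{1}$$

The Exact Algorithm (EA) of [3, 4] was designed for equations of this form. It proposes a biased Brownian motion, whose end point after time $\Delta$ has density proportional to $\exp\{A(y)-|y-x|^2/2\Delta\}$, and then applies a rejection test. Peluchetti, Roberts and Casella [19] studied the scalar Quasi-EA, which omits the test. Under smoothness and growth conditions they coupled it with the diffusion *myopically*, that is, by a maximal coupling at each step in turn. On a fixed interval their coupling fails with probability $O(\Delta^{1/2-\varepsilon})$. Both schemes advance in short steps, so their cost grows at least linearly in the horizon $T$.

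Biased Brownian motion guesses the end point from the potential alone, without following the path. We ask how far this idea can be taken: how much of $A$ must be seen in order to make one long step exactly?

When $A$ is bounded, the law of $X_T$ depends on $A$ over a volume of order $T^{d/2}$, and on its structure at all scales up to $\sqrt T$. We assume neither periodicity nor stationarity, so no homogenised limit is available. Nevertheless, for bounded uniformly Hölder potentials and fixed $d\ge2$, the optimal worst-case expected cost turns out to be

$$(\log T)^{\Theta(\log\log\log T)}. \tag{2}$$

The paper is organised as follows. Section 2 fixes the cost model and describes the algorithm. Section 3 proves the two bounds in (2), and Section 4 discusses their limitations.

Blanchet and Zhang [6] gave an exact algorithm for general multivariate diffusions, with infinite expected cost. Blanchet, Jin and Liu [5] recently obtained expected cost linear in $T$ for uniformly elliptic equations with $C^1_b$ coefficients. They proved this optimal over their class, which allows time dependence and general drifts. The path-space rejection methods of [7] improve the dependence on dimension and also advance in short steps. Multiscale methods for heterogeneous media either exploit statistical homogeneity [16] or process the whole medium, at a cost nearly linear in its size [18]. We know of no published exact algorithm for (1) whose cost is sublinear in $T$ over all bounded smooth potentials, and of no published lower bound excluding polylogarithmic cost for that class.

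Several of our tools are borrowed.

- The upper bound uses Richardson iteration in a wavelet basis [9], length-squared sampling [11, 21], and a halving argument in the spirit of [22]. Rejection by means of transition density coins, and the midpoint recursion for distant end points, appear in [5].
- The lower bound uses laminates and the two variational principles of homogenisation [15]. Its lazy simulation of hidden bits follows an idea from query complexity [12]. The comparison of myopic and unrestricted couplings is of the kind studied in [1].

There are two new steps. We show that length-squared sampling can be carried through products of multiscale matrices even when their entries are available only as unbiased estimates. We also show that weak layering, spread over many scales, can hide a macroscopic change in diffusivity, and that this construction can be nested. Nesting works because the coupling that hides each layer is myopic.

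## 2 The multiscale exact algorithm

We prove the upper bound for the generator

$$\mathcal G=\frac1{2\rho}\nabla\cdot(a\nabla),$$

defined by the Dirichlet form $\frac12\int\nabla u\cdot a\nabla u\,\mathrm dx$ on $L^2(\rho\,\mathrm dx)$, with $a$ symmetric. Equation (1) is the case $\rho=\mathrm e^{2A}$, $a=\rho I$. This also gives (1) a meaning when $\nabla A$ is only a distribution. For known $\kappa\ge1$ and $s\in(0,1]$ we assume:

- (E) $\kappa^{-1}\le\rho\le\kappa$ and $\kappa^{-1}I\le a\le\kappa I$;
- (S) $|\rho(x)-\rho(y)|+\|a(x)-a(y)\|\le\kappa|x-y|^s$ for all $x,y$.

In the upper bound, constants $c,C$ depend only on $d,\kappa,s$ and may change from line to line.

We charge one unit for an evaluation of $(a,\rho)$, a uniform random variable, a real arithmetic operation, a comparison, an integer part or an elementary function. *Cost* means expected cost. An *estimator* of $m$ is a random procedure whose output has mean $m$. Bounds on estimators hold almost surely, and separate calls use independent randomness.

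Two elementary devices are used throughout. If a procedure makes $N$ calls, each of conditional expected cost at most $c$, their total cost is at most $c\,\mathbb EN$. To *thin* an estimator with probability $p$ is to run it with probability $p$ and divide by $p$, returning zero otherwise.

We rely on three published results.

**(F1)** [2, 17, 20] Under (E), $X$ has a symmetric transition probability density $p_t(x,y)$ with respect to $\rho(y)\,\mathrm dy$. For constants $C$ and $\gamma\in(0,1)$ depending only on $d,\kappa$,

$$C^{-1}t^{-d/2}\mathrm e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}\mathrm e^{-|x-y|^2/(Ct)},$$

$$|p_t(x,y)-p_t(x',y')|\le Ct^{-(d+\gamma)/2}\,(|x-x'|+|y-y'|)^\gamma .$$

**(F2)** [14] Let $b>1$ and $\varepsilon\in(0,1)$ be known. From a coin of unknown mean $p$ with $bp\le1-\varepsilon$, one can generate a coin of mean $bp$ with $O(b/\varepsilon)$ flips and operations on average.

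**(F3)** [10], [8, Chap. 3] The space $H^1(\mathbb R^d)$ has a real Riesz basis

$$\psi_\lambda(x)=2^{|\lambda|(d/2-1)}\psi\big(2^{|\lambda|}(x-x_\lambda)\big).$$

Each index, or *node*, $\lambda$ specifies a level $|\lambda|\in\{0,1,\dots\}$, a position $x_\lambda\in2^{-|\lambda|}\mathbb Z^d$, and a function $\psi$ from a finite list of compactly supported $C^2$ splines.

Put $W_t(u)=t^{-d/2}\mathrm e^{-|u|/\sqrt t}$. By (F1) we can fix $K_0$ such that

$$\frac{p_t(x,y)}{K_0W_t(x-y)}\le\frac12 . \tag{3}$$

A *$(t,x,y)$-coin* is a Bernoulli variable whose mean is the left side of (3).

**Algorithm 1**

1. SAMPLE $y$ with density proportional to $W_t(y-x)$.
2. FLIP a $(t,x,y)$-coin and an independent coin of mean $\rho(y)/\kappa$.
3. IF both equal 1, RETURN $y$. ELSE GOTO 1.

Each round succeeds with the constant probability $(\kappa K_0\int W_1)^{-1}$, and the output has the law of $X_t$. The task is therefore to construct the coin.

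In the basis (F3), the semigroup is an average of powers $S^n$ of contractions, where the random exponent $n$ has a stretched exponential tail. About $L=\log T$ levels matter. We estimate entries of $S^n$ by repeatedly halving $n$, losing a factor polynomial in $nL$ at each halving. Averaging the resulting cost $(nL)^{C\log n}$ over $n$ gives $L^{C\log\log L}$. A subcritical recursion then converts averages of $p_t$ into its point values.

## 3 Two complexity results

### 3.1 The upper bound

We begin with three consequences of (F2).

**Lemma 1**

*(i) Let $b>1$. Suppose a trial either fails or returns an outcome, and succeeds with probability at most $1/(2b)$. With $O(b)$ trials on average, one can simulate a trial whose sub-probability law of outcomes is multiplied by $b$.*

*(ii) Let a real estimator of $m$ be bounded by $B$, and let $|m|\le b$. With $O(1+B^3/b^3)$ calls on average, one obtains an estimator of $m$ bounded by $4b$.*

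*(iii) If instead $0<b_0\le m\le b_1/2$, one obtains a coin of mean $m/b_1$. The mean number of calls is bounded in terms of $B/b_0$ only.*

*Proof* (i) Let $p$ be the success probability. Generate a coin of mean $bp$ by (F2). If it equals 1, repeat fresh trials until one succeeds. This second stage uses at most $b$ trials on average.

(ii) We may assume $B>4b$. The average $Y$ of $\lceil B^2/b^2\rceil$ calls satisfies $\mathbb E|Y|\le2b$. Let a trial succeed with probability $|Y|/B$ and return the sign of $Y$. Apply (i) with factor $B/(4b)$ and multiply by $4b$, returning zero on failure.

(iii) One call gives a coin of mean $(1-m/B)/2$. Double its mean by (F2) and take the complement, to obtain mean $m/B$. Then multiply the mean by $B/b_1$, using (F2) if this factor exceeds one. □

Next consider a finite index set with a relation $\preceq$. Suppose that each $\mu$ has at most $P$ *ancestors* $\lambda\preceq\mu$, which can be listed in $O(P)$ operations. Here and below, lists are padded to their stated length by dummy items, which produce zero or failure.

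Call a complex matrix *sparse* if it vanishes off the relation. Write $[M]$ for the matrix $M$ with its entries off the relation set to zero.

**Definition 1** An *access of weight $b\ge1$* to a sparse matrix $V$ consists of two procedures:

- an estimator $Z(\lambda,\mu)$ of each entry, equal to zero off the relation;
- a sampler which, given $\lambda$, either fails or returns a pair $(\mu,z)$, with

$$\mathbb P(\mu\text{ is returned},\ z\in\mathrm dz)=b^{-1}|z|^2\,\mathbb P\big(Z(\lambda,\mu)\in\mathrm dz\big). \tag{4}$$

Its cost is the supremum of the costs of both procedures over their arguments.

Equation (4) implies $\sum_\mu\mathbb E|Z(\lambda,\mu)|^2\le b$. Setting a known set of entries to zero preserves an access: the sampler simply fails on that set.

**Lemma 2** *Suppose the given accesses have cost at most $c$, where $c\ge1$.*

*(i) Accesses of weights $b_1,b_2$ to $V_1,V_2$ give accesses to $[V_1V_2]$ and $[V_1V_2^{\mathsf T}]$ of weight $Pb_1b_2$ and cost $O(c+P)$.*

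*(ii) Accesses of weight $b$ to $n$ matrices give an access to their sum of weight $n^2b$ and cost $O(c)$.*

*(iii) If every row of $V$ has Euclidean norm at most one, an access of weight $b$ gives an access of weight $4$ and cost $O(b^2c)$.*

*Proof* (i) To estimate $(V_1V_2)(\lambda,\mu)$, choose a uniform ancestor $\nu$ of $\mu$ and return $PZ_1(\lambda,\nu)Z_2(\nu,\mu)$. To sample, draw $(\nu,z_1)$ from row $\lambda$ of $V_1$, then $(\mu,z_2)$ from row $\nu$ of $V_2$, and return $(\mu,Pz_1z_2)$. Relative to the laws of $Z_1(\lambda,\nu)$ and $Z_2(\nu,\mu)$, the two sides of (4) have densities

$$\frac{|z_1|^2|z_2|^2}{b_1b_2}\qquad\text{and}\qquad\frac{|Pz_1z_2|^2}{Pb_1b_2}\cdot\frac1P ,$$

which are equal.

To estimate $(V_1V_2^{\mathsf T})(\lambda,\mu)$, draw $(\nu,z_2)$ from row $\mu$ of $V_2$ and return $b_2Z_1(\lambda,\nu)/\overline{z_2}$, or zero on failure. By (4) the mean is $\sum_\nu V_1(\lambda,\nu)V_2(\mu,\nu)$.

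To sample, draw $(\nu,z_1)$ from row $\lambda$ of $V_1$, choose a uniform ancestor $\mu$ of $\nu$, and let $z_2$ be a fresh copy of $Z_2(\mu,\nu)$. Fail if $z_2=0$, and otherwise return $(\mu,b_2z_1/\overline{z_2})$. On $\{z_2\ne0\}$ the two densities are now

$$\frac{|z_1|^2}{b_1P}\qquad\text{and}\qquad\frac{|b_2z_1/z_2|^2}{Pb_1b_2}\cdot\frac{|z_2|^2}{b_2},$$

which are again equal. In both constructions, finally discard the entries off the relation.

(ii) In both procedures choose a summand uniformly and multiply its value by $n$.

(iii) If $b\le4$, let the sampler fail with additional probability $1-b/4$. Otherwise let $Z'$ be the average of $m=\lceil b\rceil$ copies of $Z$. Then

$$\sum_\mu\mathbb E|Z'(\lambda,\mu)|^2\le1+b/m\le2 .$$

A trial draws $(\mu,z_1)$ from the old sampler, draws fresh copies $z_2,\dots,z_m$ of $Z(\lambda,\mu)$, and forms their overall average $z'$. It returns $(\mu,z')$ with probability $|z'|^2/(m^{-1}\sum_i|z_i|^2)\le1$.

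The output and the acceptance probability are symmetric in the $z_i$. Hence the density $|z_1|^2/b$ may be replaced by $m^{-1}\sum_i|z_i|^2/b$, and the trial satisfies (4) for $Z'$ with weight $b$. It succeeds with probability at most $2/b$. Apply Lemma 1(i) with factor $b/4$. □

We apply this to matrices indexed by the nodes of (F3). Let $L\ge3$ be an integer and let $C_0$ be a sufficiently large constant.

**Definition 2** A matrix $S$ is *admissible* if its operator norm on $\ell^2$ is at most one and the following holds. Let $\ell\le\ell'$ be the levels of $\lambda,\mu$ in increasing order. Then $S(\lambda,\mu)=0$ if $|x_\lambda-x_\mu|>C_02^{-\ell}$. Otherwise $S(\lambda,\mu)$ has an estimator of cost at most $C_0$, bounded by

$$C_0\,2^{-(\ell'-\ell)d/2}\;2^{-s(\ell'-\max(\ell,L))_+}. \tag{5}$$

**Proposition 1** *Let $S_1,\dots,S_n$ be admissible, with $n\ge2$, and let $o,o'$ be nodes of level zero. Then $(S_1\cdots S_n)(o,o')$ has an estimator bounded by $6$, of cost at most $(nL)^{C\log n}$.*

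*Proof* The entry is a sum over paths $o=\lambda_0,\dots,\lambda_n=o'$. Write $\ell_i=|\lambda_i|$ and $J=\lceil C'(L+n^2)\rceil$, with $C'$ large.

*Paths whose maximal level exceeds $J$.* Fix a level sequence with maximum $m$. Given $\lambda_{i-1}$, the possible $\lambda_i$ lie in a lattice box containing $N_i\le C2^{d(\ell_i-\ell_{i-1})_+}$ nodes. Choose the intermediate nodes successively and uniformly in these boxes. Return the product of the box sizes and of independent estimators of the $n$ entries.

Since $\ell_0=\ell_n=0$,

$$\sum_i(\ell_i-\ell_{i-1})_+=\frac12\sum_i|\ell_i-\ell_{i-1}|,\qquad\sum_i\big(\ell_i-\max(\ell_{i-1},L)\big)_+\ge m-L .$$

By (5), the output is therefore bounded by $C^n2^{-s(m-L)}$. In particular, the path sum converges absolutely.

Now draw $m>J$ with probability proportional to $2^{-sm/2}$, and draw the intermediate levels uniformly from $\{0,\dots,m\}$. Return zero unless their maximum is $m$. Otherwise return the preceding output divided by the probability of these choices. This estimator costs $O(n)$ and is bounded by

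$$C^n(m+1)^n2^{sL-sm/2}\le1,$$

provided $C'$ is large enough.

*Paths with all levels at most $J$.* Restrict all matrices to these levels. Define

$$\lambda\preceq\mu\quad\text{if}\quad|\lambda|\le|\mu|\ \text{ and }\ |x_\lambda-x_\mu|\le C_0n2^{-|\lambda|}.$$

We may take $P=Cn^dJ$. Only the finitely many nodes within distance $C_0n$ of $o$ are needed.

Let $U$ be a word of at most $n$ admissible matrices. Define $V_U(\lambda,\mu)$ as the sum, over paths from $\lambda$ to $\mu$ whose levels are all at least $|\lambda|$, of the product of the corresponding entries. Define $V_U^+$ in the same way, requiring every node after the first to have level strictly greater than $|\lambda|$. For the empty word both matrices are the identity.

Both matrices are sparse. Their rows have norm at most one, because each row is obtained from a unit vector by applying contractions and coordinate projections.

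For a word of length one, sample from row $\lambda$ as follows. Choose a level uniformly, choose one of the $N$ candidate nodes at that level, and run its estimator to obtain $z$. Accept with probability $N|z|^2/C$, which is at most one by (5). This is an access of weight $C(J+1)$, and Lemma 2(iii) reduces the weight to 4.

Write a longer word as $UU'$, where the two lengths differ by at most one. Split the part of a path that follows $U'$ at its first node of minimal level, counting its initial node. Let $U_1^*$ denote the word $U_1$ reversed and transposed. The splitting gives

$$V_{UU'}=\sum_{U'=U_1U_2}\Big[\big[V_U\,(V^+_{U_1^*})^{\mathsf T}\big]\,V_{U_2}\Big]. \tag{6}$$

Indeed, the path read backwards from the splitting node contributes to $V^+_{U_1^*}$, and the path read forwards contributes to $V_{U_2}$. The inner bracket requires the splitting node to have level at least $|\lambda|$. The distance restrictions then hold automatically. For $V^+_{UU'}$, replace $V_U$ by $V_U^+$ and make the level inequality in the inner bracket strict.

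Suppose the matrices on the right of (6) have accesses of weight 4. Lemma 2(i) and (ii) give an access to the left side of weight at most $64n^2P^2$, and Lemma 2(iii) restores weight 4. The cost is multiplied by at most $(nJ)^C$. After $\lceil\log_2n\rceil$ rounds we have an access to $V_{S_1\cdots S_n}$ of cost $(nL)^{C\log n}$. Its $(o,o')$ entry is the required sum, since the lower restriction on levels is void.

Finally, draw $Z=Z(o,o')$, and independently draw $(\mu,z)$ from row $o$. By (4),

$$Z\,\mathbf 1_{\{|Z|\le1\}}+\frac4{\bar z}\,\mathbf 1_{\{\mu=o',\,|z|>1\}}$$

has mean $\mathbb EZ$, where the second term is zero on failure. It is bounded by 5. Add the estimator for the deep paths. □

Rescaling time by a factor $t\le4^L$ and space by $\sqrt t$ preserves (E) and turns (S) into

$$|\rho(x)-\rho(y)|+\|a(x)-a(y)\|\le\kappa(2^L|x-y|)^s. \tag{7}$$

Write

$$\langle f,g\rangle=\iint f(z)\,p_1(z,z')\,g(z')\,\mathrm dz\,\mathrm dz',\qquad f_h=f(\cdot-h).$$

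**Proposition 2** *Assume (E) and (7). Suppose that, for given $x,y$, the real values $f(z)$ and $g(z)$ have estimators bounded by $\mathrm e^{-|z-x|}$ and $\mathrm e^{-|z-y|}$. Then $\langle f,g\rangle$ has a real estimator bounded by $C$. If $2^{-L}\le\delta\le1$ and $h\in[0,\delta]^d$, then $\langle f-f_h,g\rangle$ has one bounded by $C\delta$. Counting each call for $f$ or $g$ as one operation, both have cost at most*

$$\Lambda:=L^{C_1\log\log L},$$

*where $C_1$ depends only on $d,\kappa,s$.*

*Proof* Split $f$ and $g$ over the unit lattice cubes. Choose one cube for each function, using independent two-sided geometric coordinates whose probabilities dominate a constant multiple of the exponential bounds. This reduces the problem to functions supported in unit cubes, with estimators bounded by one.

Let $\mathbf f_\lambda=\int f\psi_\lambda$ and $\mathbf g_\lambda=\int g\psi_\lambda$. For $\zeta=1+r\mathrm e^{2\pi i/3}$, $r\ge0$, put

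$$H_\zeta(\lambda,\mu)=\int\Big(\zeta\rho\,\psi_\lambda\psi_\mu+\tfrac12\nabla\psi_\mu\cdot a\nabla\psi_\lambda\Big).$$

The coefficients of $(\zeta-\mathcal G)^{-1}(g/\rho)$ are $H_\zeta^{-1}\mathbf g$. Cauchy's formula for $\mathrm e^{\mathcal G}$, taken along this ray and its conjugate, gives

$$\langle f,g\rangle=\frac1\pi\operatorname{Im}\int_0^\infty\mathrm e^{\zeta+2\pi i/3}\;\mathbf f^{\mathsf T}H_\zeta^{-1}\mathbf g\,\mathrm dr. \tag{8}$$

By (E) and (F3), the matrix $\tilde H=\mathrm e^{-i\pi/3}H_\zeta$ has Hermitian part at least $cI$ and norm at most $C(1+r)$. Thus

$$\|I-\tau\tilde H\|^2\le1-2c\tau+C^2\tau^2(1+r)^2 .$$

For small constants $c_1,c_2$, set $\tau=c_1(1+r)^{-2}$ and $k=1-c_2\tau\ge\frac12$. Then $S=(I-\tau\tilde H)/k$ is a contraction, and

$$H_\zeta^{-1}=\frac{\mathrm e^{-i\pi/3}}{c_2}\sum_{n\ge0}(1-k)k^nS^n. \tag{9}$$

We check that $S$ is admissible. Its locality follows from compact support. Let $|\lambda|=\ell\le\ell'=|\mu|$, and estimate the integral at one uniform point of a cube of side $C2^{-\ell'}$ containing the support of $\psi_\mu$. Since $\int\nabla\psi_\mu=0$, we may first subtract from $a\nabla\psi_\lambda$ its value at $x_\mu$. By (E) and (7), the difference on this cube is at most

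$$C2^{\ell d/2}\big(2^{-s(\ell'-L)_+}+2^{\ell-\ell'}\big).$$

Multiplying by $|\nabla\psi_\mu|\le C2^{\ell'd/2}$ and by the volume gives (5). The term involving $\rho$ contributes at most $C\tau|\zeta|\,2^{-(\ell'-\ell)d/2-\ell-\ell'}$, which also satisfies (5).

Choose a node $o$ of level zero at a corner of the cube supporting $f$. The matrix whose only non-zero row is row $o$, equal to $\mathbf f^{\mathsf T}/C$, is admissible. Its norm is controlled by (F3), and the one-point estimator of $\mathbf f_\lambda$ at level $\ell$ is bounded by $C2^{-\ell d/2-\ell}$. Treat $\mathbf g$ in the same way as a column.

For $f-f_h$, use instead the row

$$\frac1{C\delta}\int f(z)\big(\psi_\lambda(z)-\psi_\lambda(z+h)\big)\,\mathrm dz .$$

Its norm is at most one because $\|u-u(\cdot+h)\|_2\le|h|\,\|\nabla u\|_2$. The difference in the integrand is supported in two cubes of volume $C2^{-\ell d}$ and is bounded by $C2^{\ell d/2}\min(\delta,2^{-\ell})$. Since $\delta\ge2^{-L}$, (5) holds again.

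As $|\mathrm e^\zeta|=\mathrm e^{1-r/2}$, we draw $r$ exponentially with mean 2, and then $n$ with probability $(1-k)k^n$. Apply Proposition 1 to the resulting word of length $n+2$. Equations (8) and (9) give estimators with the stated bounds.

It remains to average the cost. Splitting at $r=m^{1/3}$ shows that $\mathbb P(n\ge m)\le C\exp(-cm^{1/3})$. Hence $\mathbb E(n+2)^p\le(Cp)^{3p}$ for $p\ge1$, and $\mathbb E(n+2)^{C\log(n+2)}$ is finite for every $C$. By Cauchy–Schwarz,

$$\mathbb E\big((n+2)L\big)^{C\log(n+2)}\le(C'\log L)^{C'\log L}\le\Lambda .\qquad\square$$

**Theorem 1** *Assume (E) and (S). For $T\ge100$, $0<t\le T$ and $x\in\mathbb R^d$, Algorithm 1 can be implemented using point evaluations of $(a,\rho)$ at expected cost at most*

$$(\log T)^{C\log\log\log T},\qquad C=C(d,\kappa,s).$$

*Its output has exactly the law of $X_t$ given $X_0=x$. A skeleton at $m$ prescribed times in $[0,T]$ costs at most $m$ times this bound.*

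*Proof* Take $L=L_0+\lceil\log_2T\rceil$, where the constant $L_0$ is chosen last. We construct each coin using, on average, at most $\frac12$ coins with smaller time arguments. The means in (3) are invariant under diffusive rescaling. For now assume that the smaller coins are available.

*Distant points: $|x-y|>R\sqrt t$.* Rescale to $t=1$. By Chapman–Kolmogorov, the required mean is the integral of the product of the means of the $(\frac12,x,z)$- and $(\frac12,z,y)$-coins against

$$w(z)=K_0\rho(z)\frac{W_{1/2}(x-z)W_{1/2}(z-y)}{W_1(x-y)}\le C\mathrm e^{-R/5}\mathrm e^{-|z-x|/5}.$$

The inequality uses $\sqrt2-1>\frac25$. Let $v$ be the probability density proportional to $\mathrm e^{-|z-x|/5}$, and fix $R$ so that $w\le v/4$. Draw $z$ from $v$. With probability $w(z)/v(z)$ return the product of the two coins, and otherwise return zero.

*Nearby points: $|x-y|\le R\sqrt t$.* Let $\theta\in(0,1)$ be a constant to be fixed, and rescale to $t=1+2\theta$. Then $p_t(x,y)=\langle f,g\rangle$ for the probability densities

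$$f=\rho\,p_\theta(x,\cdot),\qquad g=\rho\,p_\theta(y,\cdot).$$

One smaller coin gives an estimator of $f(z)$ bounded by $CW_\theta(z-x)$, and likewise for $g$.

Put $\delta=\theta^{d+1}/\Lambda$. Once $\theta$ is fixed, a large $L_0$ ensures $\delta\ge2^{-L}$. Let $h,h'$ be independent and uniform on $[0,\delta]^d$, and set $q(z,z')=\mathbb E\,p_1(z+h,z'+h')$. Then

$$\begin{aligned}p_t(x,y)=q(x,y)&+\iint f(z)g(z')\big(q(z,z')-q(x,y)\big)\,\mathrm dz\,\mathrm dz'\\&+\mathbb E\big[\langle f-f_h,g\rangle+\langle f_h,g-g_{h'}\rangle\big].\end{aligned} \tag{10}$$

We estimate the three terms separately. Constants written $C$ do not depend on $\theta$.

Proposition 2, applied to indicators of cubes, estimates $q(z,z')$ with bound $C\delta^{-2d}$ and uses no coins. By (F1), $0\le q\le C$ and

$$|q(z,z')-q(x,y)|\le C\theta^{\gamma/2}\exp\Big\{\frac{|z-x|+|z'-y|}{2\sqrt\theta}\Big\}.$$

Lemma 1(ii) gives estimators satisfying these two bounds up to a factor 4, at cost $C_\theta\delta^{-6d}\Lambda$. This deals with the first term.

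For the second term, draw $z-x$ and $z'-y$ independently with density proportional to $\exp(-|\cdot|/(2\sqrt\theta))$. Importance sampling gives an estimator bounded by $C\theta^{\gamma/2}$ that uses two coins. Thin it with probability $\theta^{\gamma/2}$.

For the third term, Proposition 2 and symmetry give an estimator bounded by $C\theta^{-d}\delta$ that uses at most $2\Lambda$ coins on average. Thin it with probability $\theta^{-d}\delta=\theta/\Lambda$.

The sum estimates $p_t(x,y)$, is bounded by $C$, and uses at most $4\theta^{\gamma/2}$ coins on average. By (F1), $p_t(x,y)\ge c_R>0$. Lemma 1(iii) therefore produces the required coin from at most $C_R$ calls on average, with $C_R$ independent of $\theta$. Fix $\theta$ so that $4C_R\theta^{\gamma/2}\le\frac12$. Apart from the smaller coins, the cost is at most a constant times $\Lambda^{6d+1}$.

*Termination.* Replace all calls at recursion depth $j$ by ideal coins with the correct means. By backward induction, all earlier calls then have the correct laws. The expected number of calls at each depth $i\le j$ is at most $2^{-i}$.

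The actual recursion agrees with this idealised one unless it reaches depth $j$, an event of probability at most $2^{-j}$. Letting $j\to\infty$ proves termination and exactness, and bounds the total cost by a constant times $\Lambda^{6d+1}$. This is the asserted bound. The statement about skeletons follows from the Markov property. □

### 3.2 The lower bound

From now on $d\ge2$, and we consider (1) with $X_0=0$. Fix $\eta\in(0,1]$. Constants now depend only on $d$ and $\eta$, and $T$ is sufficiently large. Set

$$K=\lfloor(\log T)^{1/3}\rfloor,\qquad M=4^K,\qquad D=\lfloor\log_2\log K\rfloor .$$

To *subdivide* a cube is to cut it into $M^d$ congruent children. The children sharing their $i$th coordinate form a *slab normal to $e_i$*. We define random *blocks* of rank $k\ge0$ and type $\sigma\in\{-1,+1\}$.

A block of rank zero is a cube of side $M$ on which $A=\eta\sigma\chi_0$. Here $0\le\chi_0\le1$ is a smooth cutoff that vanishes near the boundary and equals one at distance at least $\sqrt M$ from it. Its derivatives of each fixed order $j$ are $O(M^{-j/2})$.

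A block of rank $k\ge1$ is a cube subdivided $K+1$ times, as follows.

1. The whole cube has *height* $H=0$.
2. In each of the first $K$ subdivisions, use slabs normal to $e_1$ if $\sigma=-1$, and normal to $e_2$ if $\sigma=+1$. Each slab of each cube receives an independent fair increment $\pm K^{-1/2}$. The height of a child is that of its parent plus the increment of its slab.
3. In the last subdivision, always use slabs normal to $e_2$. Each slab of a cube of height $H$ independently receives a *sign* $\pm1$ with mean $\frac12\sin H$. Fill each child in that slab with an independent block of rank $k-1$ whose type is this sign.

Take a block of rank $D$ and type $\sigma$, with a corner at the origin, and extend it periodically. Its side is $\ell=M^{1+D(K+1)}\le T^{1/4}$. Let $\mathbb Q_\sigma$ be the law of $X_T$ averaged over this random potential. We write $\|\cdot\|$ for total variation distance.

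**Lemma 3** *For some constant $C_2$, we have $\|\mathbb Q_+-\mathbb Q_-\|\ge K^{-C_2}$.*

*Proof* The *label* of a cube records the rank and type of its block, its generation and its height. Children in the last subdivision are labelled as new blocks. Given the labels of a cube's children, their contents are independent, with laws determined by those labels.

*Nominal conductivities.* Assign a number $h\in[\mathrm e^{-2},\mathrm e^2]$ to each label. At rank zero put $h=\mathrm e^{2\eta\sigma}$. For any other cube, let $h'$ be the random value for a child, and put

$$h=1/\mathbb E(1/h')\ \text{ for slabs normal to }e_1,\qquad h=\mathbb Eh'\ \text{ for slabs normal to }e_2 .$$

Let $h_k^\sigma$ be the value for a whole block, and let $g_k=h_k^+-h_k^-$. Then $h_k^+=\mathbb EG$ and $h_k^-=1/\mathbb E(1/G)$, where

$$G=\tfrac12(h_{k-1}^++h_{k-1}^-)+\tfrac14g_{k-1}\sin H$$

and $H$ is a sum of $K$ independent increments. For an independent copy $G'$,

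$$\mathbb EG\;\mathbb E(1/G)-1=\mathbb E\frac{(G-G')^2}{2GG'} .$$

Moreover $\operatorname{Var}(\sin H)=\frac12\big(1-\cos^K(2/\sqrt K)\big)\ge c$. Thus $g_k\ge cg_{k-1}^2$. Since $2^D\le\log K$,

$$g_D\ge K^{-C}. \tag{11}$$

*True conductivities.* With $\rho=\mathrm e^{2A}$, define for a cube $Q$

$$I(Q)=\inf_\varphi\frac1{|Q|}\int_Q\rho\,|e_1+\nabla\varphi|^2,\qquad I^*(Q)=\inf_j\frac1{|Q|}\int_Q\rho^{-1}|e_1+j|^2 .$$

Here $\varphi\in H_0^1(Q)$, and $j$ ranges over square integrable fields on $Q$ whose extension by zero is divergence free. We claim that, for a cube $n$ subdivisions above rank zero, conditionally on its label,

$$\mathbb EI(Q)\le(1+\varepsilon_n)h,\qquad\mathbb EI^*(Q)\le(1+\varepsilon_n)/h,\qquad\varepsilon_n=C(n+1)M^{-1/2}. \tag{12}$$

For $n=0$ take $\varphi=0$ and $j=0$. For the induction step, rescale $Q$ to the unit cube. Call a child *inner* if it lies in $[M^{-1/2},1-M^{-1/2}]^d$, which is a union of children. Let $\chi$ be a cutoff that equals one there, vanishes on $\partial Q$ and has $|\nabla\chi|\le C\sqrt M$. Write $\varphi_{Q'}$ and $j_{Q'}$ for the minimisers of a child $Q'$, extended by zero.

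Suppose the slabs are normal to $e_1$. The field $\sum j_{Q'}$ proves the bound for $I^*$. For $I$, let $\xi(x_1)=h/h'$ on each slab and $\Phi(x_1)=\int_0^{x_1}(\xi-1)$. The slab values of $\xi$ are independent and bounded with mean one, so $\mathbb E\Phi(x_1)^2\le C/M$. Use

$$\varphi=\chi\Phi+\sum_{Q'\text{ inner}}\xi\,\varphi_{Q'} .$$

On an inner child, $e_1+\nabla\varphi=\xi(e_1+\nabla\varphi_{Q'})$. The expected energy per unit volume there is at most $(1+\varepsilon_{n-1})\mathbb E(\xi^2h')=(1+\varepsilon_{n-1})h$. The remaining region has volume $O(M^{-1/2})$ and bounded expected energy density.

Suppose the slabs are normal to $e_2$. Now $\sum\varphi_{Q'}$ proves the bound for $I$. For $I^*$, let $\xi(x_2)=h'/h$ and $\Phi(x_2)=\int_0^{x_2}(\xi-1)$, and use

$$j=\big(\partial_2(\chi\Phi),-\partial_1(\chi\Phi),0,\dots,0\big)+\sum_{Q'\text{ inner}}\xi\,j_{Q'} .$$

On an inner child, $e_1+j=\xi(e_1+j_{Q'})$, and $\mathbb E(\xi^2/h')=1/h$. The same boundary estimate completes the proof of (12).

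Let $Q$ now be the period cube. Let $\bar a$ be the infimum defining $I(Q)$ when it is taken over periodic $\varphi$. Then $\bar a\le I(Q)$. For periodic $\varphi$ and admissible $j$, the average of $(e_1+\nabla\varphi)\cdot(e_1+j)$ is one. Cauchy–Schwarz therefore gives $1/\bar a\le I^*(Q)$. With $h=h_D^\sigma$, (12) yields

$$\mathbb E\frac{(\bar a-h)^2}{\bar ah}=\mathbb E\Big(\frac{\bar a}h+\frac h{\bar a}-2\Big)\le CDKM^{-1/2}. \tag{13}$$

Let $\bar\rho$ be the average of $\rho$ over $Q$. The heights along any fixed branch have the same law for both types, so $\rho_*=\mathbb E\bar\rho$ does not depend on $\sigma$. Independence of the first slabs gives $\operatorname{Var}\bar\rho\le C/M$.

*The diffusion.* Fix the potential, and let $\varphi$ be the periodic minimiser with mean zero. Then $\nabla\cdot(\rho\nabla(x_1+\varphi))=0$. Poincaré's inequality and local boundedness of solutions [13, Theorem 8.17] give $\|\varphi\|_\infty\le C\ell$.

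The process $X_t^1+\varphi(X_t)$ is a martingale. If $X_0$ has density proportional to $\rho$ on $Q$, then $X$ is stationary modulo the period. The increment of the martingale over $[0,T]$ then has second moment $T\bar a/\bar\rho$, and it differs from $X_T^1$ by $O(\ell)$.

To move the starting point to zero, take the geometric mean of the Gaussian and Hölder bounds in (F1). For $x\in Q$ this gives

$$|p_T(x,y)-p_T(0,y)|\le C(\ell/\sqrt T)^{\gamma/2}\,T^{-d/2}\mathrm e^{-|y|^2/(CT)} .$$

Consequently $\mathbb E_0(X_T^1)^2/T=\bar a/\bar\rho+O(T^{-\gamma/8})$.

Average over the potential and use (13). All the errors are smaller than any fixed power of $1/K$, so (11) gives

$$\int\frac{y_1^2}T\,\mathrm d(\mathbb Q_+-\mathbb Q_-)\ge\frac{g_D}{2\rho_*}\ge K^{-C}.$$

By (F1), both laws give $y_1^4/T^2$ bounded expectation. Cauchy–Schwarz bounds the left side by $C\|\mathbb Q_+-\mathbb Q_-\|^{1/2}$, which proves the lemma. □

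We next show that the type is hard to learn. Consider one block of positive rank. The slabs that carry its signs are the same sets for both types. A *reader* is a deterministic rule that asks for these signs one at a time, choosing each question from the previous answers.

Let $\pi_\sigma$ be the conditional probability, under type $\sigma$, that the requested sign is $+1$ given the signs already reported. For a new slab it lies in $[\frac14,\frac34]$, so every consistent history has positive probability under both types. The *myopic coupling* draws a fresh uniform variable $U$ for each question, and answers $+1$ under type $\sigma$ exactly when $U\le\pi_\sigma$.

**Lemma 4** *For every reader, the myopic coupling produces different answers within the first $m$ questions with probability at most $m^3K^{-1/2}$.*

*Proof* We first bound the total variation distance by another coupling. Generate one block of each type, revealing increments only along the branches requested.

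When a child is the first to be visited in its parent, give its slab the same fresh increment in both blocks. For a later child, each block reuses the increment if its slab has already been seen, and otherwise draws a fresh one. Generate each new sign from a common fresh uniform variable. Both blocks have the correct law.

While the answers agree, the questions agree. Each question after the first introduces at most one child that is not the first in its parent, because the rest of its branch is then new. At question $i$ the two final heights therefore differ by at most $2(i-1)K^{-1/2}$. The probabilities of a positive sign differ by at most $\frac12(i-1)K^{-1/2}$. Hence the laws of the first $m$ answers are within total variation distance $\varepsilon=\frac14m^2K^{-1/2}$.

Let $P_\sigma(\omega)$ be the probability of a history $\omega$ preceding question $i\le m$. The myopic coupling first fails at that question with probability at most

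$$\sum_\omega P_+|\pi_+-\pi_-|\le\sum_\omega|P_+\pi_+-P_-\pi_-|+\sum_\omega|P_+-P_-|\le4\varepsilon .$$

Sum over $i$. □

**Theorem 2** *Let $d\ge2$, $\eta\in(0,1]$ and $r\in\mathbb N$. Let $\mathcal A$ be the class of smooth potentials that are bounded by $\eta$, together with their partial derivatives up to order $r$. There is $C=C(d,\eta)$ such that the following holds for all sufficiently large $T$.*

*Consider a randomised algorithm that queries points adaptively, receiving the value and all derivatives of $A$ at each. Suppose that, for every $A\in\mathcal A$, it terminates almost surely and its output law is within total variation distance $(\log T)^{-C}$ of the law of $X_T$ given $X_0=0$. Then, for some $A\in\mathcal A$, its expected number of queries is at least*

$$(\log T)^{\frac1{20}\log\log\log T}.$$

*Proof* For large $T$, all the potentials constructed above belong to $\mathcal A$. A query can be answered from the type of one block of rank zero in the period cube.

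Attach to each block of positive rank a *server*, with its own independent uniform variables, which answers questions about that block's signs by the myopic coupling. When both types give the same answer, the server returns it without knowing its type. At the first disagreement it *consults* its type, which it then remembers and uses.

A server of rank $k<D$ consults its type by asking the server of the enclosing block for the appropriate sign. The top server consults the fixed value $\sigma$. Each query of the algorithm is passed as one question to a server of rank one.

This system gives the algorithm the same law of answers as the random potential. Indeed, the top server samples successive conditional laws, so it may be replaced by a table of signs drawn in advance. Given that table, the servers of rank $D-1$ have fixed types and may be replaced by independent tables in the same way. Continue down to rank one.

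Consider one server, and let $N$ be the number of questions it receives. Condition on all randomness except its own. This determines whether $N\ge1$. Until the server first consults its type, its questions are determined by its previous answers, so they come from a reader. Lemma 4 with $m=\lfloor K^{1/8}\rfloor$ gives

$$\mathbb P(\text{it consults})\le m^3K^{-1/2}\,\mathbb P(N\ge1)+\mathbb P(N>m)\le3K^{-1/8}\,\mathbb EN. \tag{14}$$

Let $N_k$ be the total number of questions put to servers of rank $k$. Then $N_1$ is the number of queries, and $N_{k+1}$ is the number of servers of rank $k$ that consult. Summing (14) over the servers of each rank and iterating gives

$$\mathbb P(\text{the top server consults})\le(3K^{-1/8})^D\,\mathbb EN_1 .$$

Run the system for $\sigma=+1$ and $\sigma=-1$ with the same randomness. The two outputs agree unless the top server consults. On the other hand, if $C$ is large, Lemma 3 and the assumed accuracy show that their laws are at distance at least $\frac12K^{-C_2}$. Therefore

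$$\mathbb EN_1\ge\tfrac12K^{-C_2}\big(K^{1/8}/3\big)^D=(\log T)^{\left(\frac1{24\log2}+o(1)\right)\log\log\log T}.$$

The left side is an average over potentials in $\mathcal A$, and $24\log2<20$. □

*Remark 1* The sequential nature of the coupling is what allows (14) to be iterated. A server must answer before it knows the next question, and it must avoid consulting its type while doing so. A coupling of complete transcripts does not by itself provide such a server.

## 4 Conclusion

For bounded, uniformly Hölder potentials in fixed dimension $d\ge2$, the optimal worst-case expected cost of sampling $X_T$ exactly is $(\log T)^{\Theta(\log\log\log T)}$. Like the Quasi-EA, the algorithm needs only the potential, so it also applies when the drift is a distribution and the usual EA is unavailable. The lower bound counts only queries and is independent of the arithmetic model.

The two bounds reflect the same mechanism. An effect of order $n$ in the coefficients is exponentially small in $n$, but resolving it can cost a power of $\log T$ each time $n$ doubles. The balance occurs when $n$ is a power of $\log\log T$.

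The constants in the two exponents do not match, and the upper one depends on the dimension and on the bounds for the coefficients. It is large, so the algorithm should be read as a complexity result rather than a practical method. It produces finite skeletons, and the path between their points is in general not a Brownian bridge. Our lower bound does not cover $d=1$, and our upper bound does not cover unbounded potentials.

## References

1. Acciaio, B., Hou, S., Pammer, G.: Estimating causal distances with non-causal ones. Preprint (2025)
2. Aronson, D.G.: Bounds for the fundamental solution of a parabolic equation. Bull. Am. Math. Soc. **73**, 890–896 (1967)
3. Beskos, A., Papaspiliopoulos, O., Roberts, G.O.: Retrospective exact simulation of diffusion sample paths with applications. Bernoulli **12**, 1077–1098 (2006)
4. Beskos, A., Roberts, G.O.: Exact simulation of diffusions. Ann. Appl. Probab. **15**, 2422–2444 (2005)
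5. Blanchet, J., Jin, J., Liu, H.: Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330 (2026)
6. Blanchet, J., Zhang, F.: Exact simulation for multivariate Itô diffusions. Adv. Appl. Probab. **52**, 1003–1034 (2020)
7. Chen, F., Chewi, S., Rakhlin, A., Zhang, M.S.: Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022 (2026)
8. Cohen, A.: Numerical Analysis of Wavelet Methods. Elsevier, Amsterdam (2003)
9. Cohen, A., Dahmen, W., DeVore, R.: Adaptive wavelet methods II: beyond the elliptic case. Found. Comput. Math. **2**, 203–245 (2002)
10. Cohen, A., Daubechies, I., Feauveau, J.-C.: Biorthogonal bases of compactly supported wavelets. Commun. Pure Appl. Math. **45**, 485–560 (1992)
11. Frieze, A., Kannan, R., Vempala, S.: Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM **51**, 1025–1041 (2004)
12. Gavinsky, D., Lee, T., Santha, M., Sanyal, S.: A composition theorem for randomized query complexity via max-conflict complexity. In: Proc. ICALP (2019)
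13. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
14. Huber, M.: Nearly optimal Bernoulli factories for linear functions. Comb. Probab. Comput. **25**, 577–591 (2016)
15. Jikov, V.V., Kozlov, S.M., Oleinik, O.A.: Homogenization of Differential Operators and Integral Functionals. Springer, Berlin (1994)
16. Mourrat, J.-C.: Efficient methods for the estimation of homogenized coefficients. arXiv:1609.06674 (2016)
17. Nash, J.: Continuity of solutions of parabolic and elliptic equations. Am. J. Math. **80**, 931–954 (1958)
18. Owhadi, H., Zhang, L.: Gamblets for opening the complexity-bottleneck of implicit schemes for hyperbolic and parabolic ODEs/PDEs with rough coefficients. arXiv:1606.07686 (2016)
19. Peluchetti, S., Roberts, G.O., Casella, B.: The strong weak convergence of the quasi-EA. Queueing Syst. **73**, 447–460 (2013)
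20. Saloff-Coste, L.: Uniformly elliptic operators on Riemannian manifolds. J. Differ. Geom. **36**, 417–450 (1992)
21. Tang, E.: A quantum-inspired classical algorithm for recommendation systems. In: Proc. STOC (2019)
22. Valiant, L.G., Skyum, S., Berkowitz, S., Rackoff, C.: Fast parallel computation of polynomials using few processors. SIAM J. Comput. **12**, 641–644 (1983)
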